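# SVRG CAN BEAT SGD WITHOUT LABEL NOISE: A SHARP THRESHOLD IN THE SCALING EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variance reduction is widely thought to be useless when a model can fit its data exactly. We show that the answer depends on the target function. We study noiseless Gaussian least squares in which gradient flow decreases the loss like $\tau^{-\zeta}$. We compare SGD with SVRG at equal gradient cost, tuning all of their constant hyperparameters separately for every budget. For $\zeta\le1$ we determine the optimal loss of SVRG, including its leading constant, for every covariance spectrum of finite trace. The comparison has a sharp threshold $\zeta_*$, below which SVRG wins. The threshold always lies strictly between $1/2$ and $1$, and tends to $1$ as the effective dimension grows. In that limit, SGD needs $(1+\zeta)^{1+1/\zeta}/(4\zeta)$ times as many gradients as SVRG. This factor is $3.05$ at $\zeta=1/4$ and is unbounded as $\zeta\to0$.

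## 1 INTRODUCTION

SVRG (Johnson & Zhang, 2013) spends extra gradient evaluations to suppress the sampling noise of SGD. With noisy labels this eventually pays off, because SGD with a constant learning rate stalls at a noise floor. Without label noise there is no floor, and the extra work appears to be wasted.

Zhang et al. (2019) made the comparison concrete for Gaussian least squares. They charged each method for its gradient evaluations, tuned its constant hyperparameters, and plotted the lowest loss attained at each cost. With label noise the two curves crossed. Without it SGD stayed ahead, and they concluded that SGD always wins in the overparameterized regime.

We ask *whether the target alone, with no label noise, can reverse this ranking, and exactly which targets do so*. There is a reason to expect a reversal. To the directions that have already been learned, the unlearned part of the target looks like label noise. This noise shrinks along with the loss, so it multiplies the loss of SGD by a constant. SVRG can remove that factor, but it advances more slowly per gradient. Which effect is larger depends on the slope of the learning curve. Our contributions are the following:

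- We derive the exact second-moment dynamics of SVRG with a reused snapshot batch, correcting an independence step in Zhang et al. (2019).
- We prove an inequality between compute and noise amplification that holds for every learning rate, minibatch size, snapshot batch size and snapshot interval.
- We obtain the exact asymptotic loss of optimally tuned SVRG for $\zeta\le1$.
- We locate the threshold. For every spectrum, SVRG wins when $\zeta\le1/2$. SGD wins when $\zeta\ge1$, throughout the signal-dominated phase defined below.

### 1.1 RELATED WORKS

**Variance reduction and interpolation.** Frostig et al. (2015) analyzed SVRG with a sampled snapshot batch under strong convexity. Ma et al. (2018) observed that under interpolation SGD already matches the rate guarantees of SVRG. Dubois-Taine et al. (2021) used interpolation to partly explain the negative experiments of Defazio & Bottou (2019). For finite-sum linear inverse problems, Jin et al. (2022) gave conditions under which SVRG has smaller variance than SGD. To our knowledge, no earlier work determines the optimally tuned loss of SVRG at a given cost, or a threshold between the two methods.

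**SGD under power laws.** Berthier et al. (2020) and Varre et al. (2021) established polynomial rates for noiseless SGD. The closest work is that of Velikanov et al. (2023) and Yarotsky & Velikanov (2024). They used a renewal equation to find the leading constant for SGD, including the amplification factor $1/(1-U)$ below, and the former also studied its optimal tuning. We borrow this method, and our Theorem 2 is essentially their result, made uniform over hyperparameters. The results on SVRG are new.

## 2 PRELIMINARY

### 2.1 NOTATIONS

SGD uses a learning rate $\alpha$ and fresh minibatches of size $b$, at a cost of $b$ per step.

An epoch of SVRG computes a gradient $\bar g$ at the snapshot $\theta_0$ from $N$ fresh samples. It then takes $T$ steps
$$\theta_{t+1}=\theta_t-\alpha\big(\hat g_t(\theta_t)-\hat g_t(\theta_0)+\bar g\big),$$
where $\hat g_t$ uses $b$ fresh samples. The next snapshot is $\theta_T$. As in Zhang et al. (2019), an epoch costs $N+2M$, where $M=Tb$.

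The *price* of a method is its cost per unit of gradient-flow time:
$$c=\frac b\alpha\quad\text{for SGD},\qquad c=\frac{N+2M}{\alpha T}\quad\text{for SVRG}.$$
Inequalities between vectors or matrices are entrywise.

### 2.2 THE NOISELESS LEAST SQUARES MODEL

The input has independent coordinates $x_i\sim\mathcal N(0,\lambda_i)$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\operatorname{tr}\Sigma=\sum_i\lambda_i<\infty$. The labels are exactly linear. We translate the teacher to the origin, so a sample gradient is $x\,x^\top\theta$. Put
$$\ell_i=\lambda_i\mathbb E\theta_i^2,\qquad L=\sum_i\ell_i,\qquad a_i=\alpha\lambda_i,\qquad p_i=1-a_i,\qquad q_i=p_i^T .$$
We call $L$ the loss, dropping a factor $1/2$. We assume throughout that the initial loss is finite and that the following two conditions hold.

**(A1)** For some $Q,\zeta>0$, $\ \sum_{\lambda_i\le\lambda}\ell_i(0)\sim Q\lambda^\zeta$ as $\lambda\to0$.

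After rescaling the target, the gradient-flow loss is then $\Phi(\tau)=\sum_i\ell_i(0)e^{-2\lambda_i\tau}\sim\tau^{-\zeta}$. The initial error has infinite Euclidean norm exactly when $\zeta\le1$.

**(A2)** If $\zeta\ge1$, then $\Psi(\tau):=\sum_i\lambda_i^2e^{-\lambda_i\tau}=O(\tau^{-\zeta'})$ for some $\zeta'>\zeta$.

For $\lambda_i\asymp i^{-\nu}$, this is the usual signal-dominated phase $\zeta<2-1/\nu$. It imposes nothing when $\zeta<1$.

Let $L^*_{\rm SGD}(n)$ and $L^*_{\rm SVRG}(n)$ be the infima of the loss over all runs of cost at most $n$. SGD returns its last iterate and SVRG its last snapshot. The hyperparameters $\alpha>0$ and $b,N,T\ge1$ are constant during a run but may depend on $n$.

### 2.3 THE DYNAMICS OF SGD

One SGD step acts on the second moments by (Zhang et al., 2019, Theorem 2)
$$\ell_i^+=p_i^2\ell_i+\frac{a_i^2}{b}(\ell_i+L).\tag{1}$$

**Definition 1** (Effective prices). *Let $U(c)=\sum_i\frac{\lambda_i}{2(c-\lambda_i)}$ for $c>\lambda_1$, and $U(c)=\infty$ otherwise. Define*
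$$c_{\rm SGD}(\zeta)=\min_{c:\,U(c)<1}\ c\,\big(1-U(c)\big)^{-1/\zeta}.$$
*Let $c_{\rm SVRG}>3\lambda_1$ be the unique solution of*
$$\sum_i\frac{2\lambda_i}{c_{\rm SVRG}-3\lambda_i}=1 .$$

**Theorem 2** (Tuned SGD). *As $n\to\infty$, $\ L^*_{\rm SGD}(n)\sim\big(c_{\rm SGD}(\zeta)/n\big)^\zeta$.*

At price $c$ and batch size one, SGD reaches time $n/c$, and noise multiplies its loss by $1/(1-U(c))$. The minimum in Definition 1 balances these two effects.

## 3 THE PRICE OF SVRG

**Lemma 3** (SVRG dynamics). *Suppose a snapshot has moments $\ell$. Put $w_i=\ell_i+(\ell_i+L)/N$ and $z_{0,i}=0$, and define*
$$D_{t,i}=(1-p_i^t)^2w_i+z_{t,i},\qquad D_t=\sum_iD_{t,i},\qquad z_{t+1,i}=p_i^2z_{t,i}+\frac{a_i^2}{b}(D_{t,i}+D_t).\tag{2}$$
*Then the next snapshot has moments*
$$\ell_i^+=\underbrace{q_i^2\ell_i}_{\text{① descent}}+\underbrace{(1-q_i)^2\,\frac{\ell_i+L}{N}}_{\text{② snapshot noise}}+\underbrace{z_{T,i}}_{\text{③ inner-loop noise}}.\tag{3}$$

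Lemma 3 of Zhang et al. (2019) treats the snapshot batch as independent of the inner iterates, which replaces $(1-q_i)^2$ in ② by $a_i^2\sum_{t<T}p_i^{2t}$. In fact the same snapshot error is added at every inner step. We therefore do not use their SVRG formulas.

Term ③ is driven by the displacement $D_t$ from the snapshot. Unlearned coordinates barely move, so they generate almost no inner-loop noise. Their loss enters through ②, which can be made small at negligible relative cost when $T$ is large. The drawbacks are that each inner sample is used twice and that a long inner loop needs a smaller learning rate than SGD.

Could an intermediate $T$ combine the advantages of both methods? The next lemma limits every such compromise. Let $\Lambda$ be the nonnegative $d\times d$ matrix of the map (2)–(3) when only the first $d$ coordinates are present. Let $\mathbf n_i=(1-q_i)^2/N$ be the noise that one unit of loss outside these coordinates injects through ②.

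**Lemma 4** (Compute versus amplification). *Let $\alpha\lambda_1<2$ and $u\in(0,1)$. Suppose that $\ell\ge0$ solves $\ell=\Lambda\ell+\mathbf n$ and that $1+\sum_{i\le d}\ell_i\le1/(1-u)$. Compute $c_{\rm SVRG}$ and $U$ from $\lambda_1,\dots,\lambda_d$. Then the price $c$ of SVRG satisfies:*

1. *$c/(1-u)\ge c_{\rm SVRG}$;*
2. *if $u\ge1/2$, then $U(c)\le\frac{N+M}{N+2M}\,u$.*

Thus price times amplification is at least $c_{\rm SVRG}$. The loss is proportional to $c^\zeta/(1-u)$, so for $\zeta\le1$ it is best to have no amplification at all.

**Theorem 5** (Tuned SVRG).

1. *If $\zeta\le1$, then $L^*_{\rm SVRG}(n)\sim(c_{\rm SVRG}/n)^\zeta$. Hyperparameters that do not depend on $n$ or on the target come arbitrarily close to this constant.*
2. *If $\zeta\ge1$, then $\liminf_{n\to\infty}L^*_{\rm SVRG}(n)/L^*_{\rm SGD}(n)>1$.*

### 3.1 THE THRESHOLD

For $\zeta\le1$, tuned SGD needs asymptotically $R(\zeta)=c_{\rm SGD}(\zeta)/c_{\rm SVRG}$ times as many gradients as tuned SVRG to reach the same loss.

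**Corollary 6.** *The equation $c_{\rm SGD}(\zeta_*)=c_{\rm SVRG}$ has a unique solution, and $1/2<\zeta_*<1$. At all large budgets, SVRG has the strictly smaller loss if $\zeta<\zeta_*$, and SGD does if $\zeta>\zeta_*$. With $d_{\rm eff}=\operatorname{tr}\Sigma/\lambda_1$ and $\zeta\le1$,*
$$\frac{R_\infty(\zeta)}{1+3/(2d_{\rm eff})}\le R(\zeta)\le\Big(1+\frac1{d_{\rm eff}}\Big)R_\infty(\zeta),\qquad R_\infty(\zeta)=\frac{(1+\zeta)^{1+1/\zeta}}{4\zeta}.$$
*In particular, $\zeta_*\to1$ as $d_{\rm eff}\to\infty$. If $\zeta<\zeta_*$, then at each large budget SVRG also wins on all sufficiently large finite-dimensional truncations.*

## 4 WORKED EXAMPLES

The following values evaluate the formula in Corollary 6. We ran no training experiments.

| $\zeta$ | $1$ | $3/4$ | $1/2$ | $1/3$ | $1/4$ | $1/10$ | $\to0$ |
|---|---|---|---|---|---|---|---|
| $R_\infty(\zeta)$ | $1$ | $1.23$ | $27/16$ | $64/27$ | $3.05$ | $7.13$ | $\sim e/(4\zeta)$ |

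Small exponents occur in practice: Velikanov et al. (2023) report $\zeta\approx0.25$ for regression on MNIST. For Gaussian inputs with $\zeta=1/4$ and $\lambda_i=i^{-5/4}$, we have $d_{\rm eff}>4.5$. Tuned SGD then needs between $2.2$ and $3.8$ times as many gradients as tuned SVRG.

The simulations of Zhang et al. (2019) use 100 coordinates and condition number 100. There the loss soon decays exponentially, so their plots are consistent with our results.

## 5 DISCUSSION

The absence of label noise does not decide the comparison between SGD and SVRG. The slope of the learning curve matters, and in high effective dimension the ranking changes where the target ceases to have finite norm.

Our results concern Gaussian streaming data and large budgets. We have not treated the noise-dominated phase, where (A2) fails. The restriction to constant hyperparameters, inherited from Zhang et al. (2019), is essential. Appendix F shows that ending SGD with a lower learning rate also removes the amplification, at a third of the price of SVRG. Thus SVRG serves as a substitute for a final learning-rate decay, and Corollary 6 says when that substitute is worth its cost.

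## A LEMMA ABOUT CONVOLUTIONS

For nonnegative sequences, write $\langle X\rangle=\limsup_m m^\zeta X_m$ and $(k*X)_m=\sum_{j<m}k_{m-1-j}X_j$. Call $k$ *light* if $k_j\le C\Psi(\delta j)$ for some $C,\delta>0$. Write $\bar k=\sum_jk_j$.

**Lemma 7.** *Let $k$ be light.*

1. *If $\langle X\rangle<\infty$, then $\langle k*X\rangle\le\bar k\langle X\rangle$.*
2. *If $\bar k<1$ and $X\le F+k*X$, then $\langle X\rangle\le\langle F\rangle/(1-\bar k)$.*

*Proof.* Fix $\epsilon\in(0,1)$. The terms with $j\ge(1-\epsilon)m$ contribute at most $(1-\epsilon)^{-\zeta}\bar k\langle X\rangle$ to $\langle k*X\rangle$. The other terms sum to
$$O\Big(\Psi(\delta\epsilon m/2)\sum_{j=1}^mj^{-\zeta}\Big)=o(m^{-\zeta}).$$
For $\zeta\ge1$ this follows from (A2). For $\zeta<1$ it follows from $\tau\Psi(\tau)\to0$, which holds by dominated convergence. Letting $\epsilon\to0$ proves part 1.

For part 2, assume $\langle F\rangle<\infty$ and let $Y_m=(m+1)^{-\zeta}$. Part 1 gives $(k*Y)_m\le\frac{1+\bar k}2Y_m$ for large $m$. By induction, $X\le CY$ for a large constant $C$. Part 1 now yields $\langle X\rangle\le\langle F\rangle+\bar k\langle X\rangle$. ∎

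## B THE PROOF OF LEMMA 3

For fixed $y$, the variable $x_i\,x^\top y$ has mean $\lambda_iy_i$ and variance $\lambda_i(\lambda_iy_i^2+\sum_j\lambda_jy_j^2)$. Hence $v_i=\bar g_i/\lambda_i$ satisfies
$$\mathbb E[v_i\mid\theta_0]=\theta_{0,i},\qquad\lambda_i\mathbb E(v_i-\theta_{0,i})^2=\frac{\ell_i+L}N,\qquad\lambda_i\mathbb Ev_i^2=w_i.$$
Let $H_t$ be the empirical second moment of the $t$-th minibatch, and let $\delta_t=\theta_t-\theta_0$. Then $\delta_{t,i}=-(1-p_i^t)v_i+e_{t,i}$, where $e_0=0$ and
$$e_{t+1,i}=p_ie_{t,i}-\alpha[(H_t-\Sigma)\delta_t]_i .$$
The last term has mean zero given the past, which includes $\theta_0$ and $v$. So $z_{t,i}=\lambda_i\mathbb Ee_{t,i}^2$ and $D_{t,i}=\lambda_i\mathbb E\delta_{t,i}^2$ obey (2). Finally,
$$\theta_{T,i}=q_i\theta_{0,i}-(1-q_i)(v_i-\theta_{0,i})+e_{T,i}$$
is a sum of three orthogonal terms, which gives (3). The sums over $i$ are finite because $\sum_ia_i^2<\infty$. ∎

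## C THE PROOF OF LEMMA 4

The function $\chi(s)=s/(2+3s)$ is increasing and concave on $[0,\infty)$. Solving $\lambda_i\le y\chi(v_i)$ for $v_i$ gives the criterion
$$\lambda_i\le y\chi(v_i)\ \text{ for all }i,\quad v\ge0,\quad\sum_iv_i\le1\qquad\Longrightarrow\qquad y\ge c_{\rm SVRG}.\tag{4}$$
For $p\in(-1,1)$, put
$$a=1-p,\qquad q=p^T,\qquad\gamma=\frac{1-q}{1+q},\qquad\psi=\frac{2\gamma}{1+\gamma/T},\qquad f=1-\frac{\psi}{Ta}\le1 .$$
We split $Ta_i=\psi_i+Ta_if_i$. The first part will be charged to the snapshot batch and the second to the inner loop.

### C.1 A bound for one coordinate

Let $T\ge2$. For $X=(X_1,\dots,X_{T-1})\ge0$, define
$$(\mathcal AX)_t=\sum_{j=1}^{t-1}p^{2(t-1-j)}X_j\quad(t\le T),$$
$$(\mathcal K_pX)_t=a^2\Big[(\mathcal AX)_t+\frac{(1-p^t)^2}{1-q^2}(\mathcal AX)_T\Big]\quad(t<T).$$
If $T\le3$, let $[X]=\min_tX_t/t^2$. If $T\ge4$, replace the term $X_2/4$ in this minimum by $(X_1+36X_2)/145$. This adjustment accommodates $p$ near $-1$. In both cases $[\cdot]$ is monotone, positively homogeneous and superadditive, and $h_t=t^2$ has $[h]=1$.

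**Lemma 8.** *There is $\eta=\eta(p,T)>0$ such that $[\mathcal K_pX]\ge\eta[X]$ for all $X\ge0$, and*
$$\max\Big\{\frac{2\eta}{2+\eta},\ \frac45\eta\Big\}\ge af .$$

*Proof.* Normalize $[X]=1$. If $T\le3$, then $X\ge h$. If $T\ge4$ and $|p|\ge1/6$, then $p^2X_1+X_2\ge p^2+4$. In either situation $\mathcal AX\ge\mathcal Ah$, so we may replace $X$ by $h$.

*Case 1: $p\ge1/6$, or $p\ge0$ and $T\le3$.* The averages $\sigma_t=\frac1t\sum_{j=0}^{t-1}p^j$ decrease in $t$. Write $\sigma=\sigma_T$, $\omega=1-\sigma$ and $\hat\sigma=2\sigma/(1+p)$. By Chebyshev's sum inequality,
$$G:=1+q-(1+p)\sigma=\frac1T\sum_{j=1}^{T-1}(1-p^j)(1-p^{T-j})\le\frac{T}{T-1}\,\omega^2.\tag{5}$$
Since $1-q=Ta\sigma$, we have $f=G/(G+2\sigma)$. It suffices to verify the bound with
$$\eta=\frac a{1+p}\cdot\frac{2G}{G+2\hat\sigma},$$
because this value satisfies $2\eta/(2+\eta)=af$.

Let $\bar h=(1-p^2)\mathcal Ah$. The weights $(1-p^2)p^{2(t-1-j)}$, for $1\le j<t$, have total mass $1-p^{2t-2}$. Their first moment is $\sum_{j=1}^{t-1}(1-p^{2j})\ge(1+p^{t-1})\,t(1-\sigma_t)$. For $t\ge2$, Cauchy–Schwarz therefore gives
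$$\bar h_t\ge t^2(1-\sigma_t)^2\,\frac{1+p^{t-1}}{1-p^{t-1}} .$$
Put $W=a^2\bar h_T/(1-q^2)$. For $1\le t<T$, it follows that
$$\frac{1+p}{a}\cdot\frac{(\mathcal K_ph)_t}{t^2}\ge J_t:=(1-\sigma_t)^2+W\sigma_t^2,$$
and also that
$$W\ge\frac{a^2T^2\omega^2}{(1-q)(1-p^{T-1})}=\frac T{T-1}\cdot\frac{\omega^2}{\sigma\sigma_{T-1}}.$$
Convexity of the sequence $p^j$ gives $2\sigma\le1+p^{T-1}$. Hence
$$(1+p)(T-1)\sigma_{T-1}=2T\sigma-1-p^{T-1}\le2(T-1)\sigma,$$
that is, $\sigma_{T-1}\le\hat\sigma$. So $W\ge G/(\sigma\hat\sigma)$ by (5). Also $W\ge\omega^2/\sigma^2$, since $1-p^{T-1}\le1-q$.

We now show that $J_t\ge2G/(G+2\hat\sigma)$.

If $\sigma\le1/2$, the function $(1-s)^2+s^2\omega^2/\sigma^2$ increases for $s\ge\sigma$, so $J_t\ge2\omega^2$. This suffices by (5), because
$$G+2\hat\sigma\ge1+q+2a\sigma\ge1+\frac2T\ge\frac T{T-1}.$$

If $\sigma>1/2$, then $J_t\ge W/(1+W)\ge G/(G+\sigma\hat\sigma)$. This suffices because $G\le2\omega^2\le2\omega\hat\sigma$.

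In the remaining cases we prove $[\mathcal K_pX]\ge\frac54af$. Put $\beta_t=(\mathcal K_pX)_t/(at^2)$ and $X_0=0$. Keeping only the last term of each sum gives
$$\beta_t\ge a\,\frac{X_{t-1}+(1-p^t)^2(T-1)^2}{t^2}.\tag{6}$$

*Case 2: $p<0$ and $T\le3$.* For $T=2$, we have $f=a^2/(3+p^2)$ and $\beta_1\ge a^3\ge\frac54f$.

For $T=3$, put $e=1-p^2$, so that $f=ae/(2+p^3)\le ae/(1+e)$. Then $\beta_1\ge4$ and $\beta_2\ge a(1+4e^2)/4\ge\frac54f$. The last step uses $(1+4e^2)(1+e)-5e=(1-2e)^2+4e^3\ge0$.

*Case 3: $-1/2\le p<1/6$ and $T\ge4$.* Here $a>5/6$, and (6) gives the following.

- $\beta_1\ge9a^3>\frac54$ and $\beta_2\ge\frac56\cdot\frac14\big(1+\frac{81}{16}\big)>\frac54$.
- For $t\ge4$, $\beta_t\ge a\big(\frac9{16}+(1-p^4)^2\big)$. This exceeds $1.29$ if $p\ge0$, and $1.44$ if $p<0$.
- $\beta_3\ge0.99\,a(T-1)^2/9$, which exceeds $\frac54$ if $T\ge5$. If $T=4$, then $\gamma\ge15/17$, so $\frac54f\le1.25-0.45/a\le0.99a$.

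*Case 4: $p=-s$ with $s>1/2$, and $T\ge4$.* Take $X=h$ and let $Z=(\mathcal Ah)_T/(1-q^2)\ge(T-1)^2$. The number $(1-s^2)Z$ is an average of $0^2,\dots,(T-1)^2$ with increasing weights, so it is at least $7/2$.

For odd $t$, $\beta_t\ge a>\frac32$. For even $t\ge4$,
$$\beta_t\ge a\Big(\frac9{16}+\frac{s^2}4+(1-s^4)^2\Big).$$
This exceeds $1.5\cdot0.9$ if $s\le0.8$, and $1.8\cdot0.72$ otherwise. Both numbers exceed $\frac54$.

For the adjusted term we need $\beta_1+144\beta_2\ge\frac54\cdot145=181.25$. We have
$$\beta_1+144\beta_2=a\big[36+a^2\big(1+36(1-s)^2\big)Z\big].$$
If $s\le0.7$, this is at least $1.5\,(36+2.25\cdot4.24\cdot9)>182$. If $s>0.7$, the inequality $1+36(1-s)^2\ge12(1-s)$ bounds it below by $a(36+42a)>182$. ∎

### C.2 Summing over coordinates

Put $L=1+\sum_i\ell_i$ and $u_i=\ell_i/L>0$, so that $\sum_iu_i\le u$. The equilibrium equation reads
$$(1-q_i^2)\ell_i=(1-q_i)^2\,\frac{\ell_i+L}N+z_{T,i},\tag{7}$$
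where $z$ obeys (2) with $w_i\ge\ell_i$.

*The snapshot batch.* Dropping $z_{T,i}$ from (7) gives $\gamma_i\le Nu_i/(1+u_i)$. Hence
$$\psi_i\le\frac{2Nu_i}{1+(1+N/T)u_i}.\tag{8}$$

*The inner loop.* We claim that some probability vector $s$ satisfies
$$Ta_i\le\psi_i+2M\chi(s_i).\tag{9}$$
For $T=1$ this is immediate, since $\psi_i=a_i$. For $T\ge2$, (7) gives $\ell_i\ge z_{T,i}/(1-q_i^2)$. Substituting into (2) yields
$$D_{\cdot,i}\ge b^{-1}\mathcal K_{p_i}(D_{\cdot,i}+D_\cdot).$$
Set $s_i=[D_{\cdot,i}]/\sum_j[D_{\cdot,j}]>0$. Lemma 8 and superadditivity give $bs_i\ge\eta_i(1+s_i)$. Therefore
$$2b\chi(s_i)\ge\eta_i\,\frac{2+2s_i}{2+3s_i}\ge\frac45\eta_i,\qquad\frac1{2b\chi(s_i)}=\frac{1+s_i}{bs_i}+\frac1{2b}\le\frac1{\eta_i}+\frac12 .$$
So $2b\chi(s_i)\ge a_if_i$, which is (9).

*Part 1.* Let $Y=(N+2Mu)/(1-u)$ and $v=u_i/u\in[0,1]$. By (8), we have $\psi_i\le Y\chi(v)$ provided that
$$2Nu(2+3v)\le Y\big(1+(1+N/T)uv\big).$$
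Both sides are affine in $v$. At $v=0$ the inequality follows from $4u(1-u)\le1$. At $v=1$, we use $M\ge T$ and $2T+N^2/T\ge2\sqrt2N$:
$$(N+2Mu)\Big(1+u+\frac{Nu}T\Big)\ge N\big(1+(1+2\sqrt2)u+2u^2\big)\ge10Nu(1-u).$$
The last step holds because $(9-2\sqrt2)^2<48$.

By (9) and concavity, $Ta_i\le(Y+2M)\chi(v_i)$ for some $v_i\ge0$ with $\sum_iv_i\le1$. Since $Y+2M=(N+2M)/(1-u)$, dividing by $\alpha T$ and applying (4) proves part 1.

*Part 2.* Let $\xi(s)=2s/(1+2s)$. For $u\ge1/2$ we have $2\chi(s_i)\le\xi(us_i)$. Also $2N/(N+M)\le1+N/T$, so (8) gives $\psi_i\le(N+M)\,\xi\big(Nu_i/(N+M)\big)$. By (9) and concavity,
$$\lambda_i\le c\,\xi(v_i),\qquad v_i=\frac{Nu_i+Mus_i}{N+2M}.$$
Thus $c>\lambda_1$ and $\lambda_i/(2(c-\lambda_i))\le v_i$. Summing over $i$ proves part 2. ∎

## D THE PROOF OF THEOREMS 2 AND 5

### D.1 The upper bound for SGD

Take $b=1$ and $\alpha=1/c$ with $U(c)<1$, so that $a_i<2/3$. Put $r_i=1-2a_i+2a_i^2\le e^{-2a_i/3}$. By (1), the loss sequence satisfies
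$$L=F+k*L,\qquad F_m=\sum_ir_i^m\ell_i(0),\qquad k_j=\sum_ia_i^2r_i^j.\tag{10}$$
The kernel is light and $\bar k=U(c)$. For each $\epsilon>0$, all but finitely many $i$ have $r_i\le e^{-2(1-\epsilon)a_i}$, so $\langle F\rangle\le c^\zeta$. Lemma 7 gives $\langle L\rangle\le c^\zeta/(1-U(c))$. Now minimize over $c$.

### D.2 The upper bound for SVRG

Take $b=1$ and $\alpha<2/c_{\rm SVRG}$, so that $0<p_i<1$. Let $A=\sum_i(1-q_i)$ and $N=\lceil\sqrt{AT}\rceil$. Dominated convergence gives $A=o(T)$ as $T\to\infty$. Hence $N/T\to0$ and $A/N\to0$.

Put $\kappa_i=a_i/(2-a_i)$ and $(Kv)_i=\kappa_i(v_i+\sum_jv_j)$. Let $\rho>\kappa_1$ solve $\sum_i\kappa_i/(\rho-\kappa_i)=1$. The identity
$$\frac{\kappa_i}{1/2-\kappa_i}=\frac{2\lambda_i}{2/\alpha-3\lambda_i}$$
shows that $\rho<1/2$. For $v\ge0$, set $\|v\|=\sum_i\pi_iv_i$ with $\pi_i=\rho/(\rho-\kappa_i)\in[1,2]$. Direct calculation gives $\|Kv\|=\rho\|v\|$.

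Within an epoch, put $g_i=(1-q_i)^2w_i$ and $y=\sum_{j\ge1}K^jg$. Then
$$y=K(g+y),\qquad\|y\|=\frac\rho{1-\rho}\|g\|,\qquad y_i\le4a_i\|g\|.$$
Induction in (2) gives $z_{t,i}\le(1-p_i^{2t})y_i$ for $t\le T$.

At snapshot $m$, define
$$B_m=\sum_iq_i^{2m}\ell_i(0),\qquad V_m=\big\|\big(\ell_i(m)-q_i^{2m}\ell_i(0)\big)_i\big\|,\qquad G_m=\|g(m)\|,$$
and let $B'_m=\sum_i(1-q_i)^2q_i^{2m}\ell_i(0)$. Then $\langle B\rangle\le(\alpha T)^{-\zeta}$, and $\langle B'\rangle=0$ because $q_i\to1$ as $i\to\infty$. The definitions and iteration of (3) give
$$L\le B+V,\qquad G\le V+2B'+\frac{4A}NL,\qquad V\le k*G+k'*L,$$
where
$$k_0=\frac\rho{1-\rho},\qquad k_j=8\sum_ia_i(1-q_i^2)q_i^{2j}\ \ (j\ge1),\qquad k'_j=\frac4N\sum_i(1-q_i)^2q_i^{2j}.$$
For fixed $T$, both kernels are light. As $T\to\infty$, $\bar k\to\rho/(1-\rho)<1$, and the mass $\epsilon_T$ of $k''=k'+\frac{4A}Nk$ tends to zero. Combining the three inequalities gives
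$$V\le(k+k'')*V+2k*B'+k''*B .$$
For large $T$, Lemma 7 yields $\langle V\rangle\le\epsilon_T\langle B\rangle/(1-\bar k-\epsilon_T)$. After $\lfloor n/(N+2T)\rfloor$ epochs, therefore,
$$\limsup_{n\to\infty}n^\zeta L\le\big(1+O(\epsilon_T)\big)\Big(\frac{N+2T}{\alpha T}\Big)^\zeta .$$
Let $T\to\infty$, and then let $\alpha\uparrow2/c_{\rm SVRG}$.

### D.3 The lower bounds

We treat SGD as the recursion (3) with $T=1$ and $N=b$, at its own price. For either method, let $\mathcal L=\liminf_nn^\zeta L^*(n)$, which is finite by the upper bounds. Choose a sequence of runs whose final losses satisfy $n^\zeta L\to\mathcal L$. Let a run have $m$ epochs and $j=mT$ steps.

**Step 1: compactness.** By (3),
$$L\ge\sum_ip_i^{2j}\ell_i(0)\ge\frac14\sum_{\lambda_i\le1/(2\alpha j)}\ell_i(0).$$
So (A1) gives $\alpha j\ge n/C$ for a constant $C$. Since $n\ge c\alpha j$, we get $b/\alpha\le c\le C$.

Suppose $a_1\ge2$. Then $\ell_1$ never decreases from one snapshot to the next. If $T=1$, then $\ell_1(1)\ge a_1^2L(0)/N\ge2\lambda_1L(0)/C$. If $T\ge2$, then
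$$\ell_1(1)\ge z_{2,1}\ge\frac{2\lambda_1}C\sum_ia_i^2\ell_i(0).$$
Both bounds contradict $L\to0$. Thus $1/C\le\alpha<2/\lambda_1$ eventually.

Pass to a subsequence on which $b$ is constant, $\alpha\to\alpha_*$, and $T$ is either constant or tends to infinity. For each fixed $d\ge0$,
$$B:=\sum_{i>d}p_i^{2j}\ell_i(0)\ge(1-o(1))(\alpha j)^{-\zeta}.\tag{11}$$
Indeed, $p_i\ge e^{-(1+\epsilon)a_i}$ outside a fixed finite set of coordinates, and that set contributes exponentially little to $\Phi$.

**Step 2: if $T\to\infty$, then $\mathcal L\ge c_{\rm SVRG}^\zeta$.** Take $d$ large enough that $\ell(0)$ is nonzero on the first $d$ coordinates. On these coordinates, put $P=\operatorname{diag}(p_i)$ and $E=b^{-1}\operatorname{diag}(a_i^2)(I+\mathbf 1\mathbf 1^\top)$. By (2)–(3),
$$\ell(m)\ge\Lambda^m\ell(0),\qquad\Lambda\ge\sum_{k=0}^{T-2}(P^2+E)^kE\,(I-P^{T-1-k})^2 .$$
If $\alpha_*\lambda_1=2$, then $(P^2+E)_{11}\to1+8/b$. The term $k=T-2$ then makes the whole first row of $\Lambda$ diverge, which is impossible.

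So $\alpha_*\lambda_1<2$. Evaluating $P$ and $E$ at $\alpha_*$, we obtain
$$\liminf\Lambda\ge\sum_{k\ge0}(P^2+E)^kE=\sum_{k\ge1}K^k,\qquad K=(I-P^2)^{-1}E .$$
The two series agree because each is the sum of all words in $P^2$ and $E$ that end in $E$.

Let $v>0$ be the Perron vector of $K$, with $\sum_iv_i=1$ and eigenvalue $\rho$. If $\rho>1/2$, then eventually $\Lambda v\ge v$ and $\Lambda\ell(0)\ge\delta v$ for a fixed $\delta>0$. This again contradicts $L\to0$.

Hence $Kv\le v/2$, that is, $2a_i(1+v_i)\le b(2-a_i)v_i$. This implies $\lambda_i\le(2b/\alpha_*)\chi(v_i)$. Applying (4) and letting $d\to\infty$ gives $2b/\alpha_*\ge c_{\rm SVRG}$. Since $n\ge2bj$, the claim follows from (11).

**Step 3: constant $T$.** Now $N\le C\alpha T$ is bounded, so we may take it constant. Then $c\to c_*$ and $m\to\infty$. Fix $d$ with $\lambda_d<\lambda_1$. At every snapshot, the loss outside the first $d$ coordinates is at least $B$. Hence
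$$L\ge B\Big(1+\mathbf 1^\top\sum_{k<m}\Lambda^k\mathbf n\Big).$$
By (11) and Fatou's lemma, $\mathcal L\ge c_*^\zeta(1+\mathbf 1^\top\ell)$, where $\ell=\sum_{k\ge0}\Lambda^k\mathbf n$ is evaluated at $\alpha_*$. In particular, $\ell$ is finite and solves $\ell=\Lambda\ell+\mathbf n$.

We must have $\alpha_*\lambda_1<2$. Otherwise $q_1^2=1$, which forces $\mathbf n_1=z_{T,1}=0$. But $\mathbf n_1>0$ if $T=1$, and $z_{T,1}\ge4a_d^2\ell_d/b>0$ if $T\ge2$.

Define $u\in(0,1)$ by $\mathcal L=c_*^\zeta/(1-u)$. Then $1+\mathbf 1^\top\ell\le1/(1-u)$ for every such $d$.

For SGD, (7) gives
$$u_i=\frac{\lambda_i}{2c_*-(b+1)\lambda_i}\ge\frac{\lambda_i}{2(c_*-\lambda_i)},$$
with positive denominators. So $U(c_*)\le u$ and $\mathcal L\ge c_{\rm SGD}(\zeta)^\zeta$. This completes the proof of Theorem 2.

For SVRG, apply Lemma 4 and let $d\to\infty$. We get $c_*\ge(1-u)c_{\rm SVRG}$, and hence
$$\mathcal L\ge c_{\rm SVRG}^\zeta(1-u)^{\zeta-1}.\tag{12}$$
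We also get $U(c_*)<u$ if $u\ge1/2$.

**Step 4: conclusion.** For $\zeta\le1$, Step 2 and (12) give $\mathcal L\ge c_{\rm SVRG}^\zeta$, which matches D.2.

Now let $\zeta\ge1$. If $T$ is constant and $u\ge1/2$, then
$$\mathcal L>\frac{c_*^\zeta}{1-U(c_*)}\ge c_{\rm SGD}(\zeta)^\zeta .$$
In all other cases, Step 2 and (12) give $\mathcal L\ge2(c_{\rm SVRG}/2)^\zeta$. Since $U(c_{\rm SVRG}/2)=\sum_i\lambda_i/(c_{\rm SVRG}-2\lambda_i)<1/2$, we have
$$c_{\rm SGD}(\zeta)^\zeta<2(c_{\rm SVRG}/2)^\zeta.\tag{13}$$
So $\mathcal L>c_{\rm SGD}(\zeta)^\zeta$ in every case. Together with Theorem 2, this proves Theorem 5. ∎

## E THE PROOF OF COROLLARY 6

The function $\log c_{\rm SGD}$ is an attained minimum of strictly increasing affine functions of $1/\zeta$. So $c_{\rm SGD}$ is continuous and strictly decreasing in $\zeta$. By (13), $c_{\rm SGD}(1)<c_{\rm SVRG}$.

For $\zeta=1/2$, take any $c$ with $u=U(c)<1$. The numbers $v_i=\lambda_i/(2u(c-\lambda_i))$ sum to one, and $\lambda_i=2cuv_i/(1+2uv_i)$. For $v\in[0,1]$,
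$$2u(1-u)^2(2+3v)\le\tfrac{15}{16}(1+2uv).$$
Indeed, at $v=0$ the left side is at most $16/27$, and at $v=1$ the difference is $\frac5{16}(4u-1)^2(3-2u)\ge0$. So (4) applies with $y=\frac{15}{16}c(1-u)^{-2}$. This gives $c_{\rm SGD}(1/2)\ge\frac{16}{15}c_{\rm SVRG}$. Hence $\zeta_*\in(1/2,1)$, and the ranking follows from Theorems 2 and 5.

For the bounds on $R$, note that
$$2\operatorname{tr}\Sigma\le c_{\rm SVRG}\le2\operatorname{tr}\Sigma+3\lambda_1,\qquad\frac{\operatorname{tr}\Sigma}{2u}\le U^{-1}(u)\le\frac{\operatorname{tr}\Sigma}{2u}+\lambda_1 .$$
The minimum of $\frac1{4u}(1-u)^{-1/\zeta}$ over $u\in(0,1)$ is $R_\infty(\zeta)$, attained at $u=\zeta/(1+\zeta)\le1/2$. The stated bounds follow. Since $R_\infty$ is strictly decreasing and $R_\infty(1)=1$, they imply $\zeta_*\to1$ as $d_{\rm eff}\to\infty$.

Finally, fix a budget at which SVRG wins. All coefficients in (1)–(3) are nonnegative, so the truncated losses increase to the full losses as $d\to\infty$. SGD has finitely many choices of batch size and number of steps. For each nontrivial choice, its truncated loss is continuous in $\alpha\ge0$ and diverges as $\alpha\to\infty$, uniformly for large $d$. Minima of an increasing sequence of continuous functions on a compact set converge to the minimum of the limit. Thus the tuned SGD loss converges to $L^*_{\rm SGD}(n)$, and the strict inequality persists for large $d$. ∎

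## F THE EFFECT OF A FINAL LEARNING-RATE DECAY

Run SGD as in D.1 with $c=c_{\rm SVRG}/3$, for which $U(c)=3/4$. Then take $S$ further steps with learning rate $1/c'$, where $c'>c$.

The final loss is $\sum_i\mu_i\ell_i$. Here $\ell$ denotes the moments before the decay, and $\mu_i$ is the loss that the last $S$ steps leave from one unit in coordinate $i$. The renewal equation (10) gives $\mu_i\le1/(1-U(c'))$, and $\mu_i\to0$ as $S\to\infty$ for each fixed $i$. By Lemma 7,
$$\Big\langle\sum_{i>d}\ell_i\Big\rangle\le c^\zeta+\langle L\rangle\sum_{i>d}\frac{\lambda_i}{2(c-\lambda_i)} .$$
Choose $c'$, then $d$, then $S$ large, all independently of $n$. The final loss then has $\limsup_nn^\zeta L\le(c_{\rm SVRG}/3)^\zeta+\epsilon$, for any prescribed $\epsilon>0$. ∎
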